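# HOW OFTEN IS ONE STARTING VECTOR ENOUGH? SMALL ERRORS IN STOCHASTIC LANCZOS QUADRATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lanczos quadrature replaces the eigenvalue counting function of a symmetric $n\times n$ matrix by the spectral measure of a random sign vector. The uniform distance between the two can typically be of order $\sqrt n$. We ask how likely it is to be much smaller. For every symmetric matrix and every $\Delta\ge C\log^6n$, we prove that the distance is at most $\Delta$ with probability at least $\frac14\exp(-Cn\log^8n/\Delta^2)$. In particular, some sign vector has a polylogarithmic sampling error for all functions of variation at most one. If also $\Delta\le\sqrt n$, most sign vectors can be brought to distance $\Delta$ by changing $O(n\log^4n/\Delta)$ entries. An explicit matrix shows that the exponent and the number of changes are optimal in the worst case, up to logarithmic factors. The results follow from a general small deviation bound for families of quadratic forms in random signs. They are asymptotic, and they do not give an efficient way to find the accurate vectors.

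**Key words.** trace estimation, Lanczos quadrature, small deviations, Rademacher chaos, metric entropy

**AMS subject classifications.** 65C05, 65F60, 60E15, 11K38

## 1. Introduction.

Log-determinants, Schatten norms, and many other spectral quantities have the form $\operatorname{tr}f(A)$, with $A\in\mathbb R^{n\times n}$ symmetric. Stochastic Lanczos quadrature (SLQ), which originates in [3] and was analyzed by Ubaru, Chen, and Saad [17], estimates them from Rademacher vectors, that is, vectors $u$ drawn uniformly from $\{\pm1\}^n$. Let $P_t$ be the spectral projector of $A$ for $(-\infty,t]$. The method applies a Gauss rule to the distribution function $u^\top P_tu$, which stands in for the counting function $\operatorname{tr}P_t$. The quality of starting vectors $u_1,\dots,u_{\mathrm{n_v}}$ is therefore measured by

$$\operatorname{disc}_A(u_1,\dots,u_{\mathrm{n_v}})=\sup_t\Big|\frac1{\mathrm{n_v}}\sum_{i=1}^{\mathrm{n_v}}u_i^\top P_tu_i-\operatorname{tr}P_t\Big|.\tag{1}$$

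The analysis in [17] and its successors bounds the probability of a large error. This paper concerns the other end of the distribution. How accurate can a single sign vector be, how rare are the accurate ones, and how far is an ordinary vector from one of them?

**Our contribution.** We prove that, for every symmetric $A$ of order $n\ge3$ and every $\Delta\ge C\log^6n$,

$$\Pr[\operatorname{disc}_A(u)\le\Delta]\ge\tfrac14\exp\big(-Cn\log^8n/\Delta^2\big).\tag{2}$$

Up to the logarithms in the exponent, this is the probability that a simple random walk stays in $[-\Delta,\Delta]$ for $n$ steps. No assumption is made on the eigenvectors, although they can make the increments of $u^\top P_tu$ strongly dependent.

We deduce bounds on the number of signs that must be changed to repair a random vector, and on the length of a fixed list that contains an accurate vector for every matrix. Section 5 gives nearly matching converses. Inequality (2) is a case of a theorem on convex families of matrices with small covering numbers in the spectral norm. The matrices need not commute, so the theorem also applies to log-likelihood curves.

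**Related works and comparison.** The underlying trace estimator is that of Hutchinson [9]. Cortinovis and Kressner [7] give upper tail bounds for indefinite matrices and show that errors of order $\sqrt{n/\mathrm{n_v}}$ occur. For vectors drawn from the sphere, Chen, Trogdon, and Ubaru [6] bound (1) by $O(\sqrt{n\log n/\mathrm{n_v}})$ with high probability. Hutch++ [13] reduces the error by changing the estimator. We know of no published bound of the type (2) for general $A$ and $\Delta\ll\sqrt n$.

Two existence theorems are close to our question. Idel and Wolf [10] prove, by symplectic topology, that every unitary matrix maps some vector with unimodular entries to another such vector. Hence some vector of *complex* phases has no sampling error at all. This fails for signs, already when $n=2$. Barvinok and Rudelson [5] find a real solution of $N$ equations $y^\top B_iy=\operatorname{tr}B_i$, with linearly independent $B_i$. Their hypothesis forces $N=O(\sqrt n)$, and the solution need not be a sign vector.

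For Gaussian processes, the passage from metric entropy to small deviations is classical [12]. It uses correlation inequalities for symmetric convex sets, and the constraints in (1) are not convex. Vector and matrix balancing [1, 4, 15] likewise concern sums that are linear in the signs. Chaining bounds for quadratic forms, such as [11], control the upper tail.

Our proof borrows two ideas from discrepancy theory: working in geometrically shrinking stages, as in partial coloring [15], and biasing coins against the current error, as in [2]. The additional difficulty is that changing one sign alters the effect of all the others. Lemma 4.5 is the main tool for overcoming it.

**Outline.** Section 2 lists applications. Section 3 recalls SLQ and describes the resampling process used in the proof. Section 4 contains the theorems and their proofs, and section 5 gives the extremal example.

## 2. Applications.

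**2.1. Log-determinant.** Let $A$ be symmetric positive definite (SPD) with condition number $\kappa$. Corollary 4.7 shows that one Lanczos run from a suitable sign vector gives $\log\det A$ within $O(1+\log\kappa\,\log^6n)$.

**2.2. Log-likelihood.** In Gaussian process estimation, $\log\det S(\xi)$ is needed over a range of a hyperparameter $\xi$. For a continuously differentiable one-parameter family, the same corollary bounds the probability that one vector is accurate along the whole curve.

**2.3. Schatten norms, the trace of the inverse, and the Estrada index.** These correspond to nonnegative monotone functions $f$. The variation of such a function on $[\lambda_{\min},\lambda_{\max}]$ is at most $\operatorname{tr}f(A)$. By (3) and Theorem 4.1, if $\mathrm{n_v}\ge C\varepsilon^{-1}\log^6(n\mathrm{n_v})$, then some choice of $\mathrm{n_v}$ sign vectors has relative sampling error at most $\varepsilon$ for all these functions at once. The high-probability guarantee in [17] uses order $\varepsilon^{-2}$ vectors.

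## 3. Stochastic Lanczos quadrature and steered resampling.

We assume exact arithmetic. Let $T_m$ be the tridiagonal matrix produced by $m$ Lanczos steps from $u/\sqrt n$, and let $\Gamma=n\,e_1^\top f(T_m)e_1$. This Gauss rule has positive weights and is exact through degree $2m-1$. If the iteration terminates early, it is exact for every $f$.

Let $V(f)$ be the variation of $f$ on $[\lambda_{\min},\lambda_{\max}]$, and let $\mathcal E_d(f)$ be its uniform distance there from the polynomials of degree at most $d$. If $t_1<\dots<t_s$ are the distinct eigenvalues, then

$$f(A)=f(t_s)I-\sum_{i<s}\big(f(t_{i+1})-f(t_i)\big)P_{t_i}.$$

Since $u^\top u=n$, it follows that

$$|\Gamma-\operatorname{tr}f(A)|\le V(f)\operatorname{disc}_A(u)+2n\,\mathcal E_{2m-1}(f).\tag{3}$$

The first term bounds the sampling error and the second the quadrature error. The same inequality holds for an average over several vectors.

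To prove (2), we construct a random sign vector that is usually accurate and whose law has small relative entropy with respect to the uniform law. Algorithm 1 does this for a family $\mathcal T$ of matrices with zero diagonal.

**Algorithm 1** Steered resampling.

> **Input:** a family $\mathcal T$, a rate $\delta_1\le1/2$, a number of stages $\ell$, and a compact convex set $\mathcal P\subset[-1,1]^n$.
>
> Draw a Rademacher vector $x$ and set $u_1=x$.
>
> **for** $t=1$ to $\ell$ **do**
>
> 1. Choose $p_t\in\mathcal P$ to minimize $\max_{B\in\mathcal T}|(1-\delta_t)u_t^\top Bu_t+2\delta_t\,p_t^\top Bx|$.
> 2. Form $u_{t+1}$ by flipping each entry $u_t(j)$ independently with probability $\delta_t(1-u_t(j)p_t(j))/2$.
> 3. Set $\delta_{t+1}=\delta_t/2$.
>
> **end for**
>
> **Output:** $u_{\ell+1}$.

Given the past, the mean of $u_{t+1}$ is

$$\bar u_t=(1-\delta_t)u_t+\delta_tp_t.$$

The noise $e_t=u_{t+1}-\bar u_t$ then has independent centered entries, bounded by $2$ and of variance at most $4\delta_t$. Each stage uses the bias $p_t$ to cancel the noise of the preceding stage, and it creates less noise of its own.

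**Computational cost.** Algorithm 1 is only a proof device. It requires full knowledge of the matrices, and our set $\mathcal P$ has exponentially many constraints.

## 4. Analysis.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B^\circ$ for $B$ with its diagonal set to zero. Throughout, $n\ge3$ and $L=\log n$. The main result is the following.

**Theorem 4.1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric, and let $u_1,\dots,u_{\mathrm{n_v}}$ be independent Rademacher vectors. If $\Delta\ge C\log^6(n\mathrm{n_v})/\mathrm{n_v}$, then*

$$\Pr\big[\operatorname{disc}_A(u_1,\dots,u_{\mathrm{n_v}})\le\Delta\big]\ge\frac14\exp\Big(-\frac{Cn\log^8(n\mathrm{n_v})}{\mathrm{n_v}\Delta^2}\Big).$$

We derive it from a more general statement.

**Theorem 4.2.** *Let $\mathcal T=-\mathcal T$ be a compact convex set of symmetric $n\times n$ matrices of norm at most one, and let $H\ge L$. Suppose that, for every $\tau\in(0,1]$, the set $\mathcal T$ is covered by at most $e^{H/\tau}$ spectral-norm balls of radius $\tau$. If $\Delta\ge CHL^{9/2}$, then a Rademacher vector $u$ satisfies*

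$$\Pr\Big[\max_{B\in\mathcal T}|u^\top Bu-\operatorname{tr}B|\le\Delta\Big]\ge\frac14\exp\Big(-\frac{CnH^2L^6}{\Delta^2}\Big).$$

For sign vectors, $u^\top Bu-\operatorname{tr}B=u^\top B^\circ u$, and the map $B\mapsto B^\circ/2$ is a contraction. We may therefore assume that all matrices in $\mathcal T$ have zero diagonal. We may also assume that $n$ exceeds any given absolute constant, since the error never exceeds $2n$.

### 4.1. Probabilistic tools.

Besides the Hoeffding, Bernstein, and Gaussian concentration inequalities [18], we use three standard facts. Here $g$ is a standard Gaussian vector.

* *Convex concentration* [16]. If $e$ has independent entries bounded by $2$ and $F$ is convex and $1$-Lipschitz, then $\Pr[|F(e)-\mathbb EF(e)|>s]\le C\exp(-cs^2)$.
* *Decoupling* [8]. If $e$ has independent entries, $e'$ is an independent copy, and $M=M^\circ$, then $\Pr[|e^\top Me|>Cs]\le C\Pr[|e^\top Me'|>s]$.
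* *Sudakov's inequality* [18]. A bounded set $Z\subset\mathbb R^n$ is covered by at most $\exp\big(C(\mathbb E\sup_{z\in Z}g^\top z)^2/a^2\big)$ Euclidean balls of radius $a$.

Let $\|z\|_{(k)}$ be the sum of the $\min(k,n)$ largest numbers $|z_j|$.

**Lemma 4.3.** *Let $e$ have independent centered entries, bounded by $2$ and of variance at most $4\delta$. Fix a matrix $M$, a vector $z$, and an integer $k\ge1$. Each of the following holds with probability at least $1-C\exp(-k)$:*

(a) $\|Me\|\le C(\sqrt\delta\,\|M\|_F+\sqrt k\,\|M\|)$;

(b) $|z^\top e|\le C(\sqrt{\delta k}\,\|z\|+\|z\|_{(k)})$;

(c) $|e^\top M^\circ e|\le C(\sqrt{\delta k}\,\|M\|_F+k\|M\|)$.

*Proof.* Part (a) is convex concentration, since $\mathbb E\|Me\|^2\le4\delta\|M\|_F^2$.

In (b), the $k$ largest entries of $z$ contribute at most $2\|z\|_{(k)}$. The others are bounded by $\|z\|_{(k)}/k$, and Bernstein's inequality applies to them.

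For (c), decouple and condition on $e'$. Hoeffding's inequality gives $|e^\top M^\circ e'|\le C\sqrt k\,\|M^\circ e'\|$ with the required probability. Now apply (a). □

### 4.2. Low-rank pieces and a norm.

Put $\ell=\lceil\log_2n\rceil$, and for $1\le l\le\ell$ set

$$\tau_l=2^{-l},\qquad k_l=\lceil5H/\tau_l\rceil.$$

Let $r_l(B)$ be the number of eigenvalues of $B$ with modulus greater than $\tau_l$. We measure the size of $B$ by

$$w(B)=\max_{1\le l\le\ell}\tau_l\,r_l(B)\le n.$$

For each $l$, fix a covering of $\mathcal T$ by at most $e^{H/\tau_l}$ balls of radius $\tau_l$ with symmetric centers. The *truncation* of a center is obtained by setting to zero its eigenvalues of modulus at most $2\tau_l$.

Given $B\in\mathcal T$, let $M_l$ be the truncation of a center within $\tau_l$ of $B$, and let $M_0=0$. Then $\|B-M_l\|\le3\tau_l$, and Weyl's inequality gives $\operatorname{rank}M_l\le r_l(B)$. With $Y_l=M_l-M_{l-1}$, we obtain

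$$B=\sum_{l=1}^\ell Y_l+R,\qquad\|R\|\le3/n,\tag{4}$$

$$\|Y_l\|\le9\tau_l,\qquad\tau_l\operatorname{rank}Y_l\le2w(B),\qquad\tau_lk_l\le6H.\tag{5}$$

We call the matrices $Y_l$ that arise in this way the *pieces* of level $l$. There are at most $e^{2H/\tau_l}$ of them. For a piece $Y$ of level $l$, write $\tau_Y=\tau_l$, $k_Y=k_l$, and $r_Y=\operatorname{rank}Y$, and let $\Pi_Y$ be the orthogonal projector onto its range. Since $H\ge L$,

$$\sum_Y\exp(-k_Y)\le2n^{-6}.\tag{6}$$

Define a norm on $\mathbb R^n$ by

$$\nu(y)=\max\Big\{\frac{\|y\|}{\sqrt n},\ \frac{\|y\|_\infty}{\sqrt L},\ \max_Y\frac{\|\Pi_Yy\|}{\sqrt{r_Y+k_Y}},\ \max_Y\frac{\|Yy\|_{(k_Y)}}{H\sqrt L}\Big\},$$

and let $\nu^*(z)=\max_{\nu(p)\le1}p^\top z$ be its dual. Call a vector $e$ *$\delta$-regular* if every piece satisfies

$$\|\Pi_Ye\|\le C_0\big(\sqrt{\delta r_Y}+\sqrt{k_Y}\big),\qquad\|Ye\|_{(k_Y)}\le C_0H\sqrt L,\tag{7}$$

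where $C_0$ is a sufficiently large absolute constant. A $1$-regular sign vector $x$ has $\nu(x)\le C$.

**Lemma 4.4.** *A vector $e$ as in Lemma 4.3 is $\delta$-regular with probability at least $1-Cn^{-6}$. Moreover, $\mathbb E\,\nu(g)\le C$.*

*Proof.* The first inequality in (7) follows from Lemma 4.3(a) and (6).

For the second, write $k=k_Y$. Then $\|Ye\|_{(k)}$ is the maximum of $v^\top Ye$ over $v\in\{0,\pm1\}^n$ with at most $k$ nonzero entries. There are at most $(2n+1)^k$ such vectors, and each has $\|Yv\|\le9\tau_Y\sqrt k$. By Hoeffding's inequality, the maximum is at most $C\tau_Yk\sqrt L$ except with probability $\exp(-k)$. Now use (5) and (6).

For the Gaussian vector and $s\ge1$, the same arguments show that either ratio attached to $Y$ in the definition of $\nu$ exceeds $Cs$ with probability at most

$$C\exp(-s^2k_Y)\le C\exp(-k_Y)\exp(1-s^2).$$

Sum over $Y$ and integrate in $s$. The first two terms of $\nu(g)$ also have bounded expectation. □

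### 4.3. What a small bias can correct.

The next lemma shows that a bias of bounded $\nu$-norm can move the linearized form $p^\top Bx$ by an amount of order $w(B)$, whenever $w(B)$ is large. One vector $x$ serves for all $B\in\mathcal T$.

**Lemma 4.5.** *There is an absolute constant $C_1\ge1$ such that, with probability at least $1-Cn^{-6}$, a Rademacher vector $x$ is $1$-regular and satisfies*

$$w(B)\le C_1\big(\nu^*(Bx)+H\big)\qquad\text{for all }B\in\mathcal T.\tag{8}$$

*Proof.* We start with a small ball estimate of the kind used in [14]. Let $M$ be symmetric, with $r$ eigenvalues of modulus at least $\tau/2$, and let $\Pi$ project onto $r$ corresponding eigenvectors. For a fixed $z$,

$$\|Mx-z\|\ge\tfrac\tau2\|\Pi x-y\|,\qquad y=M^+\Pi z.$$

The function $\|\Pi x-y\|$ is convex and $1$-Lipschitz, and its second moment is at least $r$. By convex concentration its variance is bounded, and

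$$\Pr\big[\|Mx-z\|\le\tau\sqrt r/4\big]\le Ce^{-c_0r}$$

for an absolute constant $c_0>0$.

Let $Z=\{z:\nu^*(z)\le1\}$. By Lemma 4.4, $\mathbb E\sup_{z\in Z}g^\top z=\mathbb E\nu(g)\le C$. For a small absolute constant $c_1$, Sudakov's inequality covers $c_1\tau rZ$ by at most $e^{c_0r/4}$ balls of radius $\tau\sqrt r/8$. Therefore

$$\operatorname{dist}(Mx,\ c_1\tau rZ)>\tau\sqrt r/8\tag{9}$$

except with probability $Ce^{-3c_0r/4}$.

Fix an integer $h\ge3$ and then a constant $C_2$, both sufficiently large. We require (9) with $\tau=\tau_l$ in all of the following cases: $1\le l\le\ell-h$; $r$ is an integer with $C_2H/\tau_l\le r\le n$; and $M$ is a truncation of level $l+h$ with at least $r$ eigenvalues of modulus at least $\tau_l/2$.

For given $l$ and $r$, the number of such $M$ is at most $\exp(2^hH/\tau_l)\le e^{c_0r/4}$. Since $r\ge C_2L$, the total failure probability is at most $Cn^{-6}$. Assume that all these inequalities hold and that $x$ is $1$-regular.

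Let $B\in\mathcal T$ and $w=w(B)$. If $w<C_2H$, then (8) holds once $C_1\ge C_2$. Otherwise choose $l$ with $w=\tau_lr$, where $r=r_l(B)$. Then $\tau_l\ge w/n\ge2^h/n$, so $l+h\le\ell$.

The matrix $M=M_{l+h}$ is within $3\tau_l/8$ of $B$. It thus has at least $r$ eigenvalues of modulus at least $\tau_l/2$, and (9) applies. By (4), (5), and $\nu(x)\le C$,

$$\|(B-M)x\|\le C\sum_{i>l+h}\sqrt{\tau_i(w+H)}+\frac3{\sqrt n}\le C2^{-h/2}\sqrt{\tau_lw}+\frac3{\sqrt n}.$$

Here $\sqrt{\tau_lw}=\tau_l\sqrt r\ge w/\sqrt n\ge C_2/\sqrt n$. For large $h$ and $C_2$, the right-hand side is therefore at most $\tau_l\sqrt r/8$. By (9), $Bx\notin c_1wZ$, which means that $\nu^*(Bx)>c_1w$. □

### 4.4. Probability of a small error.

*Proof of Theorem 4.2.* Let $\varepsilon>0$ satisfy $C_1\varepsilon\sqrt L\le1$. Run Algorithm 1 with $\ell$ stages and

$$\mathcal P=\{p:\nu(p)\le C_1\varepsilon\}\subset[-1,1]^n.$$

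The rate $\delta_1$ is chosen in Step 3. The constants that appear before that choice depend on neither $\delta_1$ nor $\varepsilon$. We show that, with probability at least $1/2$, for every $t\le\ell+1$,

$$|u_t^\top Bu_t|\le\varepsilon\delta_tw(B)+K_t\qquad\text{for all }B\in\mathcal T,\tag{10}$$

where

$$K_1=\frac{CHL^2}{\varepsilon\delta_1},\qquad K_{t+1}=K_t+\frac{CHL^2}\varepsilon.$$

*Step 1: the start.* Assume the conclusions of Lemma 4.5. Since $B=B^\circ$, we may replace every matrix in (4) by its off-diagonal part. Lemma 4.3(c) with $\delta=1$, together with (5) and (6), shows that except with probability $Cn^{-6}$, all $B\in\mathcal T$ satisfy

$$|x^\top Bx|\le CL\big(\sqrt{Hw(B)}+H\big)\le\varepsilon\delta_1w(B)+K_1.$$

This is (10) for $t=1$.

*Step 2: distance from the start.* Suppose that (10) holds at stage $t\le\ell$ and that $e_s$ is $\delta_s$-regular for each $s<t$. We have

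$$u_{s+1}-x=(1-\delta_s)(u_s-x)+\delta_s(p_s-x)+e_s.$$

Also $\nu(p_s-x)\le C$, $\sum_s\sqrt{\delta_s}\le4\sqrt{\delta_1}$, and $\ell\le CL$. The triangle inequality gives, for $v\in\{u_t,\bar u_t\}$ and every piece $Y$,

$$\|\Pi_Y(v-x)\|\le C\big(\sqrt{\delta_1r_Y}+L\sqrt{k_Y}\big),\qquad\|Yv\|_{(k_Y)}\le CHL^{3/2}.\tag{11}$$

*Step 3: the conditional mean.* We drop the index $t$ from $u,\bar u,p,e$, and $\delta$. With $y=2(1-\delta)(u-x)+\delta p$,

$$\bar u^\top B\bar u=(1-\delta)\big[(1-\delta)u^\top Bu+2\delta p^\top Bx\big]+\delta\,p^\top By.\tag{12}$$

The bracket is linear in $B$ and affine in $p$, and both range over compact convex sets. By the symmetry of $\mathcal T$ and the minimax theorem, the minimum attained in Algorithm 1 equals

$$\max_{B\in\mathcal T}\big[(1-\delta)u^\top Bu-2\delta C_1\varepsilon\,\nu^*(Bx)\big].$$

By (10) and (8), this is at most $K_t+C_1\varepsilon\delta H$.

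For the last term of (12), the definition of $\mathcal P$ and (11) give

$$\|\Pi_Yp\|\le C_1\varepsilon\sqrt{r_Y+k_Y},\qquad\|\Pi_Yy\|\le C\sqrt{\delta_1}\sqrt{r_Y+L^2k_Y/\delta_1}.$$

Moreover $|p^\top Yy|\le9\tau_Y\|\Pi_Yp\|\|\Pi_Yy\|$ and $|p^\top Ry|\le C\varepsilon$. Summing over (4) and using (5), we get

$$|p^\top By|\le C_3\,\varepsilon L\big(\sqrt{\delta_1}\,w(B)+HL^2/\sqrt{\delta_1}\big)$$

with an absolute constant $C_3\ge1$. Choose $\delta_1=(4C_3L)^{-2}$. Since $\delta\le\delta_1$, identity (12) now yields

$$|\bar u^\top B\bar u|\le K_t+\tfrac14\varepsilon\delta\,w(B)+C\varepsilon HL^2.\tag{13}$$

*Step 4: the new noise.* Condition on the past. For a piece $Y$, put $z=Y^\circ\bar u$. The diagonal of $Y$ has entries of modulus at most $9\tau_Y$ and Euclidean norm at most $9\tau_Y\sqrt{r_Y}$. Since $\|\bar u\|_\infty\le1$ and $\nu(x)\le C$, (11) gives

$$\|z\|\le C\tau_Y\big(\sqrt{r_Y}+L\sqrt{k_Y}\big),\qquad\|z\|_{(k_Y)}\le CHL^{3/2}.$$

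Apply Lemma 4.3(b) and (c), Lemma 4.4, and (6). Except with conditional probability $Cn^{-6}$, the vector $e$ is $\delta$-regular and every piece satisfies

$$|2e^\top Y^\circ\bar u+e^\top Y^\circ e|\le C\big(\tau_Y\sqrt{\delta k_Yr_Y}+HL^{3/2}\big).$$

The remainder $R^\circ$ contributes at most a constant. By (5), for all $B\in\mathcal T$,

$$\begin{aligned}|u_{t+1}^\top Bu_{t+1}-\bar u^\top B\bar u|&\le CL\sqrt{\delta Hw(B)}+CHL^{5/2}\\&\le\tfrac14\varepsilon\delta\,w(B)+CHL^2/\varepsilon,\end{aligned}$$

where we used $\varepsilon\le L^{-1/2}$. Adding (13) proves (10) at stage $t+1$.

The total failure probability is at most $C\ell n^{-6}\le1/2$. Since $\delta_{\ell+1}\le1/n$ and $w(B)\le n$, the event

$$\mathcal S=\Big\{\max_{B\in\mathcal T}|u_{\ell+1}^\top Bu_{\ell+1}|\le C_4HL^4/\varepsilon\Big\}$$

has probability at least $1/2$, for an absolute constant $C_4$.

*Step 5: removing the bias.* Let $\mathbb P$ be the law of $(u_1,\dots,u_{\ell+1})$, and let $\mathbb P_0$ be its law when every $p_t$ is replaced by zero. Under $\mathbb P_0$, the output is a Rademacher vector.

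The relative entropy of a coin with parameter $a$ from one with parameter $b$ is at most $(a-b)^2/(b(1-b))$. For entry $j$ at stage $t$, this is at most $\delta_tp_t(j)^2$. Since $p_t\in\mathcal P$ on every trajectory, the chain rule gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\sum_t\delta_t\,\mathbb E\|p_t\|^2\le2\delta_1C_1^2\varepsilon^2n.$$

Data processing gives $\mathbb P(\mathcal S)\log(1/\mathbb P_0(\mathcal S))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2$. Hence

$$\mathbb P_0(\mathcal S)\ge\tfrac14\exp(-C\varepsilon^2n/L^2).$$

Take $\varepsilon=C_4HL^4/\Delta$, which is admissible when $\Delta\ge C_1C_4HL^{9/2}$. □

It remains to verify the covering hypothesis for the families of interest.

**Lemma 4.6.** *Let $G_1,\dots,G_N$, with $N\le2n$, be symmetric $n\times n$ matrices such that $\|\sum_i\phi_iG_i\|\le\|\phi\|_\infty$ for all $\phi\in\mathbb R^N$. Put $B_j=\sum_{i\le j}G_i$. If $\Delta\ge CL^6$, then*

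$$\Pr\big[\max_j|u^\top B_ju-\operatorname{tr}B_j|\le\Delta\big]\ge\tfrac14\exp(-CnL^8/\Delta^2).\tag{14}$$

*Proof.* Let $\mathcal T=\{\sum_j\theta_jB_j:\|\theta\|_1\le1\}$. Its elements have norm at most one. Splitting $\theta$ into positive and negative parts writes each element as $\sum_i(\phi_i^+-\phi_i^-)G_i$, where $\phi^\pm$ are nonincreasing sequences in $[0,1]$.

Round both sequences down to multiples of $\tau/2$. This moves the matrix by at most $\tau$. A rounded sequence is determined by $\lfloor2/\tau\rfloor$ thresholds in $\{0,\dots,N\}$, so at most $(N+1)^{4/\tau}$ matrices result. Apply Theorem 4.2 with $H=4\log(2n+1)\le8L$. □

*Proof of Theorem 4.1.* Let $q_1,\dots,q_n$ be orthonormal eigenvectors, ordered by increasing eigenvalue. Stack the starting vectors into one Rademacher vector of length $n\mathrm{n_v}$. Apply Lemma 4.6 in that dimension, with $G_i=I_{\mathrm{n_v}}\otimes q_iq_i^\top$ and tolerance $\mathrm{n_v}\Delta$. □

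### 4.5. Bounds for log-determinant and log-likelihood.

**Corollary 4.7.** *Let $S(\xi)$, $0\le\xi\le1$, be a continuously differentiable family of $n\times n$ SPD matrices with condition numbers at most $\kappa$. Set*

$$\Lambda=\log\kappa+\int_0^1\|S^{-1/2}S'S^{-1/2}\|\,d\xi.$$

*Let $\Gamma(\xi)$ be the SLQ estimate of $\log\det S(\xi)$, computed for every $\xi$ from the same Rademacher vector with $m\ge(\sqrt\kappa/4)\log(2n\sqrt\kappa)$ steps. If $\Delta\ge CL^6$, then*

$$\Pr\Big[\sup_\xi|\Gamma(\xi)-\log\det S(\xi)|\le\Lambda(\Delta+2)+1\Big]\ge\tfrac14\exp(-CnL^8/\Delta^2).$$

A constant family gives the result for one matrix. The other terms of the Gaussian log-likelihood involve no random starting vector.

*Proof.* The case $\kappa=1$ is trivial. Otherwise put $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. On an interval $[a,\kappa a]$, the $j$th Chebyshev coefficient of the logarithm has modulus $2\rho^{-j}/j$ for $j\ge1$. Thus

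$$\mathcal E_{2m-1}(\log)\le\sqrt\kappa\,\rho^{-2m}\le\sqrt\kappa\,e^{-4m/\sqrt\kappa},$$

and the quadrature error is at most one.

Next, $(\log S)'=\int_0^\infty(S+sI)^{-1}S'(S+sI)^{-1}ds$. If $-aS\preceq S'\preceq aS$, this formula gives $\|(\log S)'\|\le a$. The curve $\log S(\xi)$ therefore has length at most $\Lambda-\log\kappa$ in the spectral norm.

Divide the curve into $n$ arcs of equal length. The matrix $\log S(0)-\log\lambda_{\min}(S(0))\,I$ and the $n$ increments have norms summing to at most $\Lambda$. After division by $\Lambda$, they satisfy the hypothesis of Lemma 4.6. With the stated probability, the sampling error is then at most $\Lambda\Delta$ at all division points. Along an arc it changes by at most $2n\cdot\Lambda/n$. □

### 4.6. Repairing a vector and choosing from a list.

**Corollary 4.8.** *Suppose that $CL^6\le\Delta\le\sqrt n$.*

(a) *For each symmetric $A$, with probability at least $1-1/n$, a Rademacher vector can be changed in at most $CnL^4/\Delta$ entries to give a sign vector $u$ with $\operatorname{disc}_A(u)\le\Delta$.*

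(b) *There is a list of at most $\exp(CnL^8/\Delta^2)$ sign vectors that contains such a vector $u$ for every symmetric $n\times n$ matrix $A$.*

*Proof.* (a) Let $d(x)$ be the Hamming distance from $x$ to the set of accurate vectors, and let $\pi$ be the probability of that set. By the bounded differences inequality, each tail of $d-\mathbb Ed$ at distance $s$ is at most $e^{-2s^2/n}$. The lower tail gives $\mathbb Ed\le\sqrt{(n/2)\log(1/\pi)}$. The upper tail gives $d\le\mathbb Ed+\sqrt{nL/2}$ with probability at least $1-1/n$. Now use Theorem 4.1.

(b) The orthogonal group has a $1/n$-net in the spectral norm with at most $(3n)^{n^2}$ elements. Replacing an eigenvector matrix by a nearest net element changes each projector onto its first $j$ columns by at most $2/n$. The corresponding quadratic forms change by at most $2$.

Let $\pi$ be the right-hand side of (14) with tolerance $\Delta/2$, and draw $J>n^2\log(3n)/\pi$ independent vectors. The probability that some net element has no accurate vector among them is at most $(3n)^{n^2}e^{-J\pi}<1$. Since $\Delta\le\sqrt n$, the polynomial factor in $J$ is absorbed into the exponential. □

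**Comparison of bounds.** Table 1 sets these results beside the converses proved in the next section.

*Table 1. Worst-case cost of accuracy $\Delta$ with one sign vector, for $CL^6\le\Delta\le\sqrt n/14$.*

| Quantity | Upper bound | Lower bound |
|---|---|---|
| $-\log\Pr[\operatorname{disc}_A(u)\le\Delta]$ | $CnL^8/\Delta^2$ | $cn/\Delta^2$ |
| Signs to be changed | $CnL^4/\Delta$ | $cn/\Delta$ |
| Logarithm of the list length | $CnL^8/\Delta^2$ | $cn/\Delta^2$ |

## 5. An extremal example.

The range of our bounds is beyond the reach of numerical experiments, so we test them on a matrix that can be analyzed by hand. It pairs coordinates, as does the example in [7].

Let $N=\lfloor n/2\rfloor$. Take the eigenvectors $(e_{2i-1}\pm e_{2i})/\sqrt2$ for $i\le N$, where the $e_j$ are now the coordinate vectors, together with $e_n$ if $n$ is odd. Assign distinct eigenvalues in $[1,2]$, giving the $N$ smallest, in order, to the vectors with the plus sign. The resulting matrix $A_0$ is SPD and tridiagonal. At its $i$th eigenvalue, for $i\le N$,

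$$u^\top P_tu-\operatorname{tr}P_t=\sum_{j\le i}u_{2j-1}u_{2j}.\tag{15}$$

This is a simple random walk. In particular, $\operatorname{disc}_{A_0}(u)\ge1$ for every sign vector.

**Proposition 5.1.** *Let $1\le\Delta\le\sqrt n/14$.*

(a) $\Pr[\operatorname{disc}_{A_0}(u)\le\Delta]\le e^{-cn/\Delta^2}$.

(b) *With probability at least $1-e^{-cn/\Delta^2}$, a Rademacher vector differs in at least $cn/\Delta$ entries from every sign vector $u$ with $\operatorname{disc}_{A_0}(u)\le\Delta$.*

(c) *A list that contains a sign vector with $\operatorname{disc}_A(u)\le\Delta$ for every symmetric $A$ has at least $e^{cn/\Delta^2}$ members.*

*Proof.* Divide the steps of (15) into $J=\lfloor N/r\rfloor\ge cn/\Delta^2$ blocks of length $r=\lceil64\Delta^2\rceil$. For an accurate vector, every block sum has modulus at most $2\Delta$.

Call a block *bad* if its sum has modulus at least $\sqrt r/2\ge4\Delta$. A block sum has second moment $r$ and fourth moment at most $3r^2$. By the Paley–Zygmund inequality, the blocks are bad independently with probability at least $3/16$. The probability in (a) is thus at most $(13/16)^J$.

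By Chernoff's inequality, at least $3J/32$ blocks are bad, except with probability $e^{-3J/128}$. Changing one sign moves at most one block sum, and moves it by $2$. Each bad block therefore needs at least $\Delta$ changes, which proves (b).

For (c), let $D$ be a diagonal matrix of independent random signs. Since $\operatorname{disc}_{DA_0D}(u)=\operatorname{disc}_{A_0}(Du)$, part (a) shows that a fixed vector is accurate for $DA_0D$ with probability at most $e^{-cn/\Delta^2}$. Over the list, these probabilities must sum to at least one. □

## 6. Conclusions.

For tolerances between $C\log^6n$ and $\sqrt n/14$, the worst-case probability that one Rademacher vector reproduces the eigenvalue counting function within $\Delta$ is $\exp(-n/\Delta^2)$, up to logarithmic factors in the exponent. In this sense, no choice of eigenvectors makes the sampling error of SLQ harder to confine than a random walk.

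We have not optimized the logarithms, and they limit the bounds to extremely large $n$. Two questions remain: whether $\min_u\operatorname{disc}_A(u)$ is bounded by an absolute constant, and whether the repair in Corollary 4.8 can be carried out in polynomial time when $A$ is given explicitly.
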